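\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hw}{\hat{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}

\title{Binary Search for Almost Every Reward:\\ Convergence Rates of Active Inverse Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast a task can be learned by asking an expert for the right action in selected states. The dynamics are known, and the reward depends linearly on $d$ unknown parameters drawn from a prior with a density. Melo and Lopes obtained exponential convergence for a finite set of rewards under geometric assumptions. We need no such assumptions, and our bounds do not depend on the numbers of states and actions. In every episodic Markov decision process, $5d\ln(1/\eps)+O(1)$ queries yield a policy that is $\eps$-optimal in every state, for all but a fraction $\delta$ of the rewards. The additive term depends only on $d$, $\delta$ and the episode length, and the leading term is optimal within a factor of $3.5$. For discounted processes the answer is different: $(\ln(1/\eps))^{(d+1)/2+o(1)}$ queries always suffice and are sometimes necessary. Thus, for almost every reward, the loss after $n$ queries decays as $\exp(-\Omega(n/d))$ in episodic tasks and as $\exp(-n^{2/(d+1)-o(1)})$ in discounted tasks, and neither power of $n$ can be improved. The results allow several optimal actions per state, and extend to noisy experts at a logarithmic cost.
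\end{abstract}

\section{Introduction}

A person who cannot write down a task can often show how it is done. \emph{Inverse reinforcement learning} (IRL) uses such demonstrations to infer a reward function, from which an agent computes its own policy \citep{ng00}. Demonstrations take human time, so it is natural to let the agent choose the states in which it wants to see one. This is \emph{active} IRL \citep{lopes09}. The hope is that it behaves like binary search, with the error decreasing exponentially in the number of questions.

\citet{melo13} proved a result of this kind. They replace the prior density over rewards by a finite sample, assumed to contain the target, and run a multi-class version of generalized binary search (GBS) on the sample. Their main rate requires a unique optimal action in each state, a \emph{1-neighborly} hypothesis space, and a \emph{coherence parameter} bounded away from one. As they point out, each of these conditions can fail. Their analysis also treats the hypotheses as arbitrary classifiers. This leaves open what rate follows from the fact that the hypotheses are optimal policies of one Markov decision process (MDP).

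For the worst reward, no exponential rate is possible. One-step problems include the learning of halfspaces, where the target may hide in one of many small caps, each of which has to be checked separately \citep{dasgupta04}. Bayesian IRL, however, starts from a prior density, so the relevant question concerns the \emph{typical} reward in an \emph{arbitrary} MDP. We answer that question. The main step is to show that, at any given accuracy, the rewards that can hide in this way occupy little volume. An episodic task requires us to control one accuracy level per step of the episode, and binary search then works at its usual speed. A discounted task requires about $\ln(1/\eps)$ levels. We show that an MDP can really use all of them to hide rewards, and the optimal rate becomes a stretched exponential.

The rest of this section reviews earlier work and lists the contributions. Section~\ref{Sec:Background} fixes the model. Section~\ref{Sec:Active} presents the algorithms and their query complexity, and Section~\ref{Sec:Lower} gives the lower bounds. Section~\ref{Sec:Discussion} discusses what remains open. Proofs are collected in Appendix~\ref{App:Proofs}.

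\subsection{Related Work}

The Bayesian formulation of IRL is due to \citet{rama07}. Several rules for choosing queries have been built on it, based on policy entropy \citep{lopes09}, myopic gain \citep{cohn11}, risk \citep{brown18} and information about regret \citep{bajgar25}. \citet{judah12} reduce active imitation to i.i.d.\ active learning, so that their savings depend on the distributions that arise. \citet{lindner22} give guarantees that are polynomial in $1/\eps$ and in the number of states. For linear rewards and entropy-regularized experts, rates of order $1/n$ have recently been obtained, both passively \citep{schlag26} and with an active choice of dynamics \citep{villin26}. Logarithmic dependence on $1/\eps$ is known when the learner may alter the expert's task \citep{amin17}. In our setting the learner only chooses states.

For linear classifiers, exponential convergence is known when the data distribution is nearly uniform or log-concave \citep{freund97,balcan13}, when the hypothesis space is neighborly \citep{nowak11}, or when comparison queries are allowed \citep{kane17}. On arbitrary pools, \citet{gonen13} compete with the best strategy for the pool, which may itself need many labels. For arbitrary distributions, \citet{balcan10} and, with a prior, \citet{yang11} obtain $o(1/\eps)$ labels. We do not know of an earlier bound with leading term $O(d\ln(1/\eps))$ that holds for typical targets and arbitrary data, even in the one-step case.

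The proofs borrow several ideas. Turning short certificates into a learner by halving goes back to work on teaching dimensions \citep{hegedus95}, and tests that certify near-optimal behavior are studied by \citet{brown21}. Our first algorithm builds on the center-of-gravity method \citep{levin65}. The second uses the weight doubling of \citet{clarkson95}, a form of which \citet{joshi25} apply to demonstrations with several correct answers. The covering lemma is modeled on economic cap coverings \citep{barany88} and on the engulfing of sections of convex functions \citep{caffarelli96}. The main lower bound stacks many copies of the example of \citet{dasgupta04}. Its exponent $2/(d+1)$ also governs the number of convex layers of a random point set \citep{dalal04}.

\subsection{Contributions}

The paper makes the following contributions.
\begin{itemize}
\item A \emph{replacement for neighborliness and coherence that holds in every MDP}. Once a single set of rewards of small volume is discarded, every policy can be certified from a number of states that depends on neither the MDP nor the accuracy (Lemma~\ref{Lem:Certificate}).
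\item \emph{Exponential convergence in all episodic tasks}, at the rate of binary search in $d$ dimensions up to a universal constant (Theorem~\ref{Thm:Episodic} and Proposition~\ref{Prop:Threshold}).
\item The \emph{exact exponent for discounted tasks} (Theorems~\ref{Thm:Discounted}, \ref{Thm:Lower} and~\ref{Thm:Single}). In particular, for $d\geq2$ there is a discounted MDP in which every learner fails to converge exponentially for almost every reward.
\end{itemize}
The one-step case of Theorem~\ref{Thm:Episodic} also gives a logarithmic label complexity for multi-class linear classification on an arbitrary pool (Corollary~\ref{Cor:Classification}).

\section{Background and Notation}\label{Sec:Background}

This section describes the learning problem and states the classical results that we use. Throughout, $C$ denotes a positive constant that depends only on the dimension $d\geq1$ and may change from line to line. The constants $C_0,C_1,C_2$ also depend only on $d$, but are fixed.

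\subsection{Markov Decision Processes}

An MDP $\M$ has a finite or countable state space $\X$, a finite action space $\A$, transition probabilities $\mathsf{P}(y\mid x,a)$ and a discount factor $\gamma\in(0,1]$. Its reward belongs to the family
\[
r_w(x,a)=r_0(x,a)+\ip{w}{\phi(x,a)},\qquad w\in B,
\]
where $B$ is the closed unit ball of $\RR^d$, $r_0$ is bounded (possibly zero) and $\|\phi(x,a)\|\leq1$. We consider two kinds of task.
\begin{itemize}
\item $\M$ is \emph{discounted} if $\gamma<1$. We then set $H=1/(1-\gamma)$.
\item $\M$ is \emph{episodic of depth $D$} if $\X$ is partitioned into layers $\X_0,\ldots,\X_D$, the states of $\X_0$ are absorbing with zero reward, and every transition from $\X_h$, $h\geq1$, leads to a layer of smaller index. We then set $H=D$.
\end{itemize}

Unless stated otherwise, a policy is a map $\pi:\X\to\A$. Let $V^\pi_w$ be its value function under $r_w$. Let $V_w$ and $Q_w$ be the optimal value function and $Q$-function, and let $\pi_w$ be an optimal policy. The \emph{gap} of an action, the \emph{regret} of a policy at a state, and the \emph{loss} of a policy are
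\[
\Delta_w(x,a)=V_w(x)-Q_w(x,a),\qquad
f^\pi_x(w)=V_w(x)-V^\pi_w(x),\qquad
F^\pi(w)=\sup_{x\in\X}f^\pi_x(w).
\]
As a function of $w$, $V^\pi_w(x)$ is affine and $H$-Lipschitz, and $V_w(x)$ and $Q_w(x,a)$ are suprema of such functions. Hence $f^\pi_x$ and $F^\pi$ are non-negative, convex and $2H$-Lipschitz, gaps are $2H$-Lipschitz, and \emph{the difference $f_x^{\pi'}-f_x^\pi$ of two regrets is affine}. We also use the standard identity
\begin{equation}\label{Eq:Difference}
f^\pi_x(w)=\EE_\pi\Big[\sum_{t\geq0}\gamma^t\Delta_w(X_t,\pi(X_t))\Bigm|X_0=x\Big].
\end{equation}

\subsection{Bayesian Active Inverse Reinforcement Learning}

The learner knows everything except the target parameter $w^*\in B$. A \emph{query} is a state $x$, and the expert answers with an action $a$ such that $\Delta_{w^*}(x,a)=0$. If several actions are optimal, the expert may choose among them adversarially. Noisy answers are treated in Section~\ref{Subsec:Extensions}. The learner returns a parameter $\hw$, and succeeds if $F^{\pi_{\hw}}(w^*)\leq\eps$.

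Let $\mu$ be Lebesgue measure on $\RR^d$, normalized so that $\mu(B)=1$.

\begin{definition}\label{Def:Learn}
A learner \emph{$(\eps,\delta)$-learns $\M$ with $N$ queries} if it never makes more than $N$ queries and there is a set $G\subseteq B$, with $\mu(G)\geq1-\delta$, such that it succeeds for every $w^*\in G$ and every expert.
\end{definition}

If the prior has density at most $M$ with respect to $\mu$, such a learner succeeds with probability at least $1-M\delta$, without knowing the prior. Statements about almost every $w^*$ hold with probability one under any prior with a density. We always take $\eps,\delta\in(0,1)$.

\subsection{Convex Bodies}

A \emph{body} is a compact convex subset of $\RR^d$ with non-empty interior. Facts (G1)--(G3) below are classical \citep[see][]{schneider14}.
\begin{description}
\item[(G1)] (Minkowski.) Let $K$ be compact and convex, with centroid $c$ taken in its affine hull. Then $c-(w-c)/d\in K$ for all $w\in K$.
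\item[(G2)] (John.) Every body $T$ has affine coordinates in which it contains the unit ball and lies in the concentric ball of radius $d$. We fix such \emph{$T$-coordinates}, and write $\|w-w'\|_T$ for the Euclidean distance in them.
\item[(G3)] (Helly.) If a family of compact convex sets has empty intersection, so does a subfamily of at most $d+1$ sets.
\item[(G4)] \citep{grunbaum60}. A halfspace that contains the centroid of a body contains at least a fraction $1/e$ of its volume.
\item[(G5)] \citep{dudley74}. Let $K$ be a body inside a ball of radius $d+1$, and let $0<\rho\leq1$. Then $K$ is contained in a polytope with at most $C\rho^{-(d-1)/2}$ facets, all of whose points are within distance $\rho$ of $K$.
\end{description}

\section{Active Learning of Almost Every Reward}\label{Sec:Active}

We first develop the geometry common to the two kinds of task, and then give an algorithm for each.

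\subsection{Preliminaries}

The following inequality transfers information from one policy to another.

\begin{lemma}[Reflection]\label{Lem:Reflection}
Let $u=(w+qu')/(q+1)$, where $w,u'\in B$ and $q>0$. For all policies $\pi,\pi'$ and all states $x$,
\[
f^{\pi'}_x(w)\leq f^\pi_x(w)+qf^\pi_x(u')+(q+1)f^{\pi'}_x(u).
\]
\end{lemma}
\begin{proof}
The function $g=f^{\pi'}_x-f^\pi_x$ is affine, so $g(w)=(q+1)g(u)-qg(u')$. Regrets are non-negative, so $g(u)\leq f^{\pi'}_x(u)$ and $-g(u')\leq f^\pi_x(u')$.
\end{proof}

\begin{definition}[Section]
The \emph{section} of a policy $\pi$ at level $\eta>0$ is the convex set $S(\pi,\eta)=\{w\in B: F^\pi(w)\leq\eta\}$.
\end{definition}

There may be infinitely many sections, of very different shapes, and they may overlap heavily. Up to a constant factor in the level, however, they can all be replaced by a family of bounded total volume.

\begin{lemma}[Covering]\label{Lem:Covering}
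Let $C_0=(8d+9)^2$. For every $\eta>0$ there is a finite family $\T_\eta$ of bodies in $B$, with $\sum_{T\in\T_\eta}\mu(T)\leq(16d+16)^d$, that has the following property. For every policy $\pi$ with $S(\pi,\eta)\neq\emptyset$, some $T_\eta(\pi)\in\T_\eta$ satisfies
\[
S(\pi,\eta)\subseteq T_\eta(\pi)\subseteq S(\pi,C_0\eta).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{Proof:Covering}.
\end{proof}

\begin{definition}[Exceptional rewards]
For $0<v\leq1$, let $E(\eta,v)$ be the set of $w\in B$ that, for some $T\in\T_\eta$, lie at distance less than $v$ from the boundary of $T$ in $T$-coordinates.
\end{definition}

Both algorithms rest on the next lemma.

\begin{lemma}[Certificates]\label{Lem:Certificate}
There is a constant $C_1\geq1$ such that, for all $\eta>0$ and $0<v\leq1$:
\begin{enumerate}
\item $\mu(E(\eta,v))\leq C_1v$.
\item Every policy $\pi$ has a set $\X(\pi,\eta,v)$ of at most $C_1v^{-(d-1)/2}$ states such that, for all $w\in B\setminus E(\eta,v)$,
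\[
f^\pi_x(w)\leq\eta/2\ \text{ for all }x\in\X(\pi,\eta,v)
\quad\Longrightarrow\quad F^\pi(w)\leq\eta.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{Proof:Certificate}.
\end{proof}

It is essential that the exceptional set does not depend on $\pi$. A learner chooses its policies after seeing answers that depend on $w^*$, so a separate exceptional set for each policy would not suffice.

\subsection{Episodic Tasks}

Let $\M_h$ be the MDP formed by the layers $\X_0,\ldots,\X_h$. A subscript $h$ on $F$, and a superscript $h$ on $\T_\eta$, $T_\eta$, $E$ or $\X(\cdot)$, indicates that the object is defined for $\M_h$. Set
\[
\eta_h=\frac{\eps}{(8d+8)^{D-h}},\qquad v=\frac{\delta}{2C_1D},\qquad\rho=\frac{1}{(4d+4)C_0}.
\]

Algorithm~\ref{Alg:Episodic} solves $\M_1,\ldots,\M_D$ in turn. It keeps a convex set $K$ that contains $w^*$, and an estimate $\hw$ whose policy is accurate on $\M_{h-1}$. The parameters for which a given answer is optimal need not form a convex set, but $\hw$ lets us extract a convex constraint. In phase $h$, the operation $\textsc{Cut}(x)$ queries $x$, receives an action $a$, and sets
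\[
K\leftarrow\{w\in K:f^{\pi'}_x(w)\leq2\eta_{h-1}\},
\]
where $\pi'$ plays $a$ at $x$ and agrees with $\pi_{\hw}$ elsewhere.

\begin{algorithm}[ht]
\caption{Active IRL for episodic tasks}\label{Alg:Episodic}
\begin{algorithmic}[1]
\STATE $K\leftarrow B$, $\hw\leftarrow0$
\FOR{$h=1,\ldots,D$}
\STATE Start an empty record
\LOOP
\STATE Let $c$ be the centroid of $K$, and let $T=T^h_{\eta_h}(\pi_c)$
\IF{$f^{\pi_c}_x\big(c+\frac{w-c}{2d^2}\big)>\eta_h$ for some $w\in K$ and some state $x$ of $\M_h$}
\STATE $\textsc{Cut}(x)$ \hfill(\emph{search step})
\ELSIF{the record contains a pair $(T,c')$ with $\|c-c'\|_T\leq\rho$}
\STATE $\hw\leftarrow c'$, and end phase $h$
\ELSE
\STATE $\textsc{Cut}(x)$ for all $x\in\X^h(\pi_c,\eta_h,v)$, and record $(T,c)$ \hfill(\emph{test step})
\ENDIF
\ENDLOOP
\ENDFOR
\RETURN $\hw$
\end{algorithmic}
\end{algorithm}

Here and below, an algorithm stops with an arbitrary output if it is about to exceed its stated query budget, or if one of its steps is undefined. The proofs show that neither happens when $w^*$ lies in the set $G$ of Definition~\ref{Def:Learn}.

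\begin{theorem}[Query complexity of episodic tasks]\label{Thm:Episodic}
Algorithm~\ref{Alg:Episodic} $(\eps,\delta)$-learns every episodic MDP of depth $D$ with
\[
5d\ln\frac1\eps+C\Big(\frac D\delta\Big)^{(d+1)/2}
\]
queries.
\end{theorem}
\begin{proof}
See Appendix~\ref{Proof:Episodic}.
\end{proof}

A search step costs one query and removes a constant fraction of the volume of $K$, whatever the answer. A test step costs more, but occurs only when $w^*$ lies in a fixed dilation of $T$. By Lemma~\ref{Lem:Covering}, a typical reward lies in a bounded number of these dilations, however small $\eps$ is.

\subsection{Discounted Tasks}

A discounted task has no last layer from which to work backward. Algorithm~\ref{Alg:Discounted} instead halves a bound on the loss in each phase, by running GBS on a new finite set of candidates. Set
\[
J=\Big\lceil\log_2\frac{8H^2}{\eps}\Big\rceil,\qquad
s=\lceil\log_2(4d+4)\rceil,\qquad
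\eta_j=8H^22^{-j},
\]
\[
v=\frac{\delta}{C_1(J+s+1)},\qquad
\beta=\frac{v^{(d-1)/2}}{C_2H\ln(2H/v)},\qquad
G=B\setminus\bigcup_{j=0}^{J+s}E(\eta_j,v),
\]
where $C_2$ is a sufficiently large constant. Given a tolerance $\tau$, we say that a pair $(x,a)$ \emph{refutes} a candidate $z$ if $\Delta_z(x,a)>\tau$. The candidates carry weights, and $p(x,a)$ denotes the fraction of the total weight refuted by $(x,a)$.

\begin{algorithm}[ht]
\caption{Active IRL for discounted tasks}\label{Alg:Discounted}
\begin{algorithmic}[1]
\STATE $\hw\leftarrow0$
\FOR{$j=1,\ldots,J$}
\STATE Set $T=T_{\eta_{j-1}}(\pi_{\hw})$, $b=C_0\eta_{j-1}$, $\theta=\eta_{j+s}$ and $\tau=\theta/(4H)$
\STATE Let $Z$ be a maximal $\frac{v\tau}{2b}$-separated subset of $G\cap T$, in $T$-coordinates
\STATE Give each $z\in Z$ weight $1$, set $\Lambda=1+\lceil\ln|Z|\rceil$, and start an empty list
\WHILE{the list has fewer than $4(d+2)\Lambda$ entries}
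\IF{some state $x$ has $\min_ap(x,a)\geq\beta$}
\STATE Query $x$, and set the weight of each candidate refuted by the answer to zero
\ELSE
\STATE Append to the list a policy $\pi$ with $p(x,\pi(x))<\beta$ for all $x$
\STATE Double the weight of each $z$ with $F^\pi(z)>\theta$
\ENDIF
\ENDWHILE
\STATE Let $Y$ be the set of $z\in Z$ such that $F^\pi(z)>\theta$ for fewer than $4\Lambda$ entries $\pi$ of the list
\STATE $\hw\leftarrow$ the centroid of $\conv Y$
\ENDFOR
\RETURN $\hw$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Query complexity of discounted tasks]\label{Thm:Discounted}
Algorithm~\ref{Alg:Discounted} $(\eps,\delta)$-learns every discounted MDP with
\[
CHJ\Big(\frac J\delta\Big)^{(d-1)/2}\ln^2\frac{HJ}{\delta}
\]
queries, where $J=\lceil\log_2(8H^2/\eps)\rceil$.
\end{theorem}
\begin{proof}
See Appendix~\ref{Proof:Discounted}.
\end{proof}

Restarting the algorithms with decreasing $\eps$ and $\delta$ reduces the exceptional set to a null set.

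\begin{corollary}[Convergence rates]\label{Cor:Rates}
For every MDP there is a learner whose loss $L_n$ after $n$ queries satisfies, for almost every $w^*$, every expert and all sufficiently large $n$,
\[
L_n\leq\exp\Big(-\frac{n}{21d}\Big)\ \text{ in the episodic case},\qquad
L_n\leq\exp\Big(-\frac{n^{2/(d+1)}}{(\ln n)^C}\Big)\ \text{ in the discounted case}.
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{Proof:Corollaries}.
\end{proof}

\subsection{Discussion and Extensions}\label{Subsec:Extensions}

\subsubsection*{Noisy Experts:}

Suppose that the answers at each state are independent draws from a distribution that depends on the state. Suppose also that, in every state, the probability of some optimal action exceeds that of each suboptimal action by at least a known $\kappa>0$. This covers the noise model of \citet{melo13}, with $\kappa=\inf_x(\gamma^*(x)-\beta^*(x))$ in their notation, whenever that margin is positive.

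Given a learner with budget $N$, repeat each query $\lceil8\kappa^{-2}\ln(2N/\delta)\rceil$ times and keep the most frequent answer. Order the actions arbitrarily and apply the Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart90}. With probability at least $1-\delta/N$, the empirical distribution function has error less than $\kappa/4$. Every frequency then has error less than $\kappa/2$, so the answer kept is optimal. Theorems~\ref{Thm:Episodic} and~\ref{Thm:Discounted} therefore hold with $O(\kappa^{-2}N\ln(2N/\delta))$ noisy queries and an additional failure probability $\delta$.

\subsubsection*{Multi-class Classification:}

A linear classifier $w=(w_a)_{a\in\A}$ assigns to $x\in\RR^k$ the label $a$ that maximizes $\ip{w_a}{x}$. It has $d=k|\A|$ parameters, and is an optimal policy of an MDP of depth one.

\begin{corollary}[Label complexity on an arbitrary pool]\label{Cor:Classification}
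For every pool of $m$ non-zero vectors in $\RR^k$, there is a learner that requests at most $5d\ln m+C\delta^{-(d+1)/2}$ labels and recovers all $m$ labels, for all classifiers in $B$ outside a set of measure $\delta$.
\end{corollary}
\begin{proof}
See Appendix~\ref{Proof:Corollaries}.
\end{proof}

\section{Lower Bounds}\label{Sec:Lower}

We now describe two domains that show the rates above to be the right ones. Both have two actions, and the expert breaks ties by a fixed rule. The target $w^*$ is drawn from $\mu$ on $B$. The learner may be randomized and may output any policy, including a randomized or history-dependent one.

\subsection{The Threshold Domain}

This domain has depth one. Its non-terminal states are the pairs $(i,t)$ with $1\leq i\leq d$ and $t\in\eps\mathbb{Z}\cap[-1,1]$. The two actions at $(i,t)$ have rewards $0$ and $w_i-t$.

\begin{proposition}\label{Prop:Threshold}
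In the threshold domain, achieving loss at most $\eps$ with probability $1/2$ requires at least $d\log_2(1/\eps)-C$ queries. If the queries are chosen before any answer is seen, it requires at least $1/(C\eps)-1$.
\end{proposition}
\begin{proof}
See Appendix~\ref{Proof:Threshold}.
\end{proof}

The leading term of Theorem~\ref{Thm:Episodic} is thus optimal within a factor $5\ln2<3.5$. The second claim shows that the prior alone does not produce the fast rate: the queries must be adaptive.

\subsection{The Onion Domain}\label{Subsec:Onion}

Fix $\gamma\in(0,1]$, an integer $D\geq1$ and $0<v\leq1/4$ with $Dv\leq1$. Let $U$ be a $v$-net of the unit sphere with $|U|\leq(3/v)^d$, and set
\[
\rho_j=1-jv,\qquad\lambda=\frac{\gamma v}{4|U|}.
\]
The domain $\mathcal{O}(D,v)$ has a terminal state, and a state $(j,u)$ for each $1\leq j\leq D$ and $u\in U$. The actions at $(j,u)$ are the following.
\begin{itemize}
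\item \textsf{Stop} pays $\lambda^j(\ip{u}{w}-\rho_j)$ and leads to the terminal state.
\item \textsf{Continue} pays nothing and leads to $(j-1,u')$, with $u'$ uniform in $U$, or to the terminal state if $j=1$.
\end{itemize}
The expert answers \textsf{Continue} whenever that action is optimal.

The halfspace $\ip{u}{w}>\rho_j$ may contain a large part of $B$, so a query at $(j,u)$ appears informative. But if $\|w\|$ exceeds $\rho_j$ by $2v$ or more, the larger payoffs of layer $j-1$ make it better to continue. The query therefore detects only a small cap. Each layer hides one more shell of $B$ in this way, at the price of a factor $\lambda$ in the size of the rewards.

\begin{theorem}[Lower bound on query complexity]\label{Thm:Lower}
Let $\delta\leq1/16$ and $\eps\leq(\gamma\delta/D)^{(2d+5)D}$. In $\mathcal{O}(D,4\delta/D)$, a learner that makes at most $n$ queries and achieves loss at most $\eps$ with probability $1-\delta$ must have
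\[
n+1\geq\frac DC\Big(\frac D\delta\Big)^{(d-1)/2}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{Proof:Lower}.
\end{proof}

The onion is episodic of depth $D$, so the power of $D$ in Theorem~\ref{Thm:Episodic} cannot be lowered when $d\geq2$. For $\gamma<1$ it is also a discounted MDP, and its depth may then grow as $\eps$ decreases. For fixed $d$, $\gamma$ and $\delta$, we can take $D$ of order $\ln(1/\eps)/\ln\ln(1/\eps)$. The resulting bound matches Theorem~\ref{Thm:Discounted} up to powers of $\ln\ln(1/\eps)$. Hence the query complexity of the hardest discounted MDP is
\[
\big(\ln(1/\eps)\big)^{(d+1)/2+o(1)}.
\]

The same exponent is forced by one fixed MDP, for almost every reward.

\begin{theorem}[Lower bound on the convergence rate]\label{Thm:Single}
For every $d\geq1$ and $\gamma\in(0,1)$ there are a discounted MDP, with countably many states and two actions, and integers $n_r\to\infty$ with the following property. For every learner, almost surely, the loss after $n_r$ queries is at least
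\[
\exp\big(-n_r^{2/(d+1)}\ln^3n_r\big)
\]
for all sufficiently large $r$.
\end{theorem}
\begin{proof}
See Appendix~\ref{Proof:Single}.
\end{proof}

\section{Discussion}\label{Sec:Discussion}

For linear rewards drawn from a density, fast convergence of active IRL needs no assumption of neighborliness, coherence or uniqueness of optimal actions. It follows from two properties that all MDPs share: regrets are convex in the reward, and differences of regrets are affine. These give the exponential rate sought by \citet{melo13} whenever episodes have bounded length. Under discounting alone they give the rate $\exp(-n^{2/(d+1)-o(1)})$, and no learner can guarantee a larger exponent. Discounting is often treated as equivalent to a horizon of $1/(1-\gamma)$, but here the two models have different rates.

Several questions remain. Our results count queries, and we make no claim about running time. The constants $C$ grow rapidly with $d$, although the leading term of Theorem~\ref{Thm:Episodic} is free of them. The additive term of that theorem exceeds the lower bound by a factor $1/\delta$, and we have not optimized the dependence on $H$ in Theorem~\ref{Thm:Discounted}. Finally, handling noise by repetition costs a factor $\ln\ln(1/\eps)$, which a soft update of the set $K$ might remove.

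\appendix

\section{Proofs}\label{App:Proofs}

\subsection{Proof of Lemma~\ref{Lem:Covering}}\label{Proof:Covering}

We consider only policies with $S(\pi,\eta)\neq\emptyset$. Let $K_\pi=S(\pi,2\eta)$. Since $F^\pi$ is $2H$-Lipschitz, $K_\pi$ is a body, and its volume has a positive lower bound that does not depend on $\pi$. The \emph{core} of $\pi$ is $K_\pi$ shrunk by a factor $1/2$ about its centroid. Choose a maximal family of policies $\pi_1,\pi_2,\ldots$ with pairwise disjoint cores. By the volume bound, the family is finite. Put $k=8d+8$, and let $\T_\eta$ consist of the bodies $T_i=S(\pi_i,k\eta)$.

\emph{Total volume.} Fix $o_i\in S(\pi_i,\eta)$. By convexity of $F^{\pi_i}$,
\begin{equation}\label{Eq:Shrink}
o_i+(w-o_i)/k\in K_{\pi_i}\qquad\text{for all }w\in T_i.
\end{equation}
So $\mu(T_i)$ is at most $(2k)^d$ times the measure of the core of $\pi_i$. The cores are disjoint subsets of $B$, hence $\sum_i\mu(T_i)\leq(2k)^d$.

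\emph{First inclusion.} Let $u$ be in the core of $\pi$, let $w\in K_\pi$, and put $q=2d+1$. We claim that $u'=u-(w-u)/q$ lies in $K_\pi$. Taking the centroid as origin,
\[
u'=\frac{d+1}{2d+1}\,(2u)+\frac{d}{2d+1}\Big(-\frac wd\Big),
\]
which is a convex combination of two points of $K_\pi$, by (G1).

By maximality, the core of $\pi$ meets the core of some $\pi_i$, say at $u$. We have $u=(w+qu')/(q+1)$, so Lemma~\ref{Lem:Reflection} gives
\[
F^{\pi_i}(w)\leq2\eta+2q\eta+2(q+1)\eta=k\eta\qquad\text{for all }w\in K_\pi.
\]
Thus $S(\pi,\eta)\subseteq T_i$, and we set $T_\eta(\pi)=T_i$. Exchanging the two policies shows that $F^\pi\leq k\eta$ on $K_{\pi_i}$.

\emph{Second inclusion.} Let $w\in T_i$, and let $w_1\in K_{\pi_i}$ be the point in \eqref{Eq:Shrink}. Then $w_1=(w+(k-1)o_i)/k$, and Lemma~\ref{Lem:Reflection} gives
\[
F^\pi(w)\leq F^{\pi_i}(w)+(k-1)F^{\pi_i}(o_i)+kF^\pi(w_1)\leq(2k-1+k^2)\eta\leq C_0\eta.
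\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{Lem:Certificate}}\label{Proof:Certificate}

Call a point of a body $T$ \emph{$v$-deep} if the closed ball of radius $v$ around it, in $T$-coordinates, lies in $T$. For $T\in\T_\eta$, every point of $T\setminus E(\eta,v)$ is $v$-deep. We need a stability estimate, whose second part is used in Appendix~\ref{Proof:Discounted}.

\begin{lemma}\label{Lem:Stability}
Suppose that $F^\pi\leq b$ on a body $T\subseteq B$. Let $w$ be $v$-deep in $T$, let $w'\in T$, and put $t=\|w-w'\|_T/v$. Then, for all $x$ and $a$,
\[
|f^\pi_x(w)-f^\pi_x(w')|\leq tb
\qquad\text{and}\qquad
\Delta_{w'}(x,a)\leq(1+t)\Delta_w(x,a)+2tb.
\]
\end{lemma}
\begin{proof}
We may assume $t>0$. Write $f=f^\pi_x$. The points $w^\pm=w\pm(w'-w)/t$ lie in $T$, and $w=(w'+tw^-)/(1+t)$. Convexity and $0\leq f\leq b$ give $f(w)\leq f(w')+tb$. If $t\leq1$, then $w'=(1-t)w+tw^+$, so $f(w')\leq f(w)+tb$. For $t>1$ the last inequality is trivial.

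Next, $\Delta_w(x,a)=f(w)+g(w)$, where $g(w)=V^\pi_w(x)-Q_w(x,a)$ is concave and $g\geq-f\geq-b$ on $T$. By concavity,
\[
g(w')\leq(1+t)g(w)-tg(w^-)\leq(1+t)g(w)+tb.
\]
Adding $f(w')\leq(1+t)f(w)+tb$ gives the second claim.
\end{proof}

\emph{Part 1.} Work in $T$-coordinates. Since $T$ contains the unit ball, the points at distance less than $v$ from its boundary lie in $(1+v)T\setminus(1-v)T$. This set has measure $((1+v)^d-(1-v)^d)\mu(T)\leq2^dv\mu(T)$. Sum over $T\in\T_\eta$ and use Lemma~\ref{Lem:Covering}.

\emph{Part 2.} Let $K=S(\pi,\eta/2)$. It is the intersection of the compact convex sets $K_x=\{w\in B:f^\pi_x(w)\leq\eta/2\}$. If $K$ is empty, (G3) gives at most $d+1$ states whose sets $K_x$ have no common point. With these states, the implication holds vacuously.

Otherwise, let $T=T_\eta(\pi)\supseteq K$, work in $T$-coordinates, and put $\rho=v/(2C_0)$. Apply (G5), with accuracy $\rho/2$, to the closed $\rho/2$-neighborhood of $K$. We obtain a polytope $P$ with at most $Cv^{-(d-1)/2}$ facets, such that $K$ lies in the interior of $P$ and every point of $P$ is within $\rho$ of $K$. The closed outer halfspace $O$ of any facet misses $K$. By (G3), there are at most $d+1$ states whose sets $K_x\cap O$ have no common point. Let $\X(\pi,\eta,v)$ consist of these states, over all facets.

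Suppose that $w\in B\setminus E(\eta,v)$ lies in $K_x$ for all the chosen states. Then $w$ lies in none of the outer halfspaces, so $w\in P$, and $\|w-w'\|_T\leq\rho<v$ for some $w'\in K\subseteq T$. The distance from $w$ to the boundary of $T$ is at least $v$. Therefore $w$ lies in $T$ and is $v$-deep. Lemma~\ref{Lem:Stability}, with $b=C_0\eta$, gives
\[
F^\pi(w)\leq F^\pi(w')+C_0\eta\rho/v\leq\eta,
\]
as required. \qed

\subsection{Proof of Theorem~\ref{Thm:Episodic}}\label{Proof:Episodic}

\emph{The set $G$.} For a body $T$, let $T^+$ be the ball of radius $5d^3$ around the origin of the $T$-coordinates. Then $\mu(T^+)\leq(5d^3)^d\mu(T)$. Let $\nu(w)$ be the number of pairs $(h,T)$ with $1\leq h\leq D$, $T\in\T^h_{\eta_h}$ and $w\in T^+$. By Lemma~\ref{Lem:Covering}, $\bar\nu=\int_B\nu\,d\mu\leq CD$. Define
\[
G=\{w\in B:\nu(w)\leq2\bar\nu/\delta\}\setminus\bigcup_{h=1}^DE^h(\eta_h,v).
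\]
Markov's inequality and Lemma~\ref{Lem:Certificate} give $\mu(G)\geq1-\delta$. Fix $w^*\in G$.

\emph{Correctness.} We prove by induction that, at the start of phase $h$,
\begin{equation}\label{Eq:Invariant}
F^{\pi_{\hw}}_{h-1}(w^*)\leq\eta_{h-1}.
\end{equation}
For $h=1$ the left side is zero. Assume that \eqref{Eq:Invariant} holds up to phase $h$, and consider a call $\textsc{Cut}(x)$ in that phase. If $x\in\X_0$, all regrets at $x$ vanish. Otherwise $\pi'$ takes an optimal action at $x$, enters $\M_{h-1}$, and follows $\pi_{\hw}$ without returning to $x$. In both cases $f^{\pi'}_x(w^*)\leq\eta_{h-1}$. Regrets are $2D$-Lipschitz and $\eta_{h-1}\geq\eta_0$, so throughout the phase
\begin{equation}\label{Eq:Ball}
K\supseteq\{w\in B:\|w-w^*\|\leq\eta_0/(2D)\}.
\end{equation}

Suppose that phase $h$ ends, with current centroid $c$ and recorded pair $(T,c')$. Let $x\in\X^h(\pi_{c'},\eta_h,v)$. Both $F_h^{\pi_c}$ and $F_h^{\pi_{c'}}$ are at most $C_0\eta_h$ on $T$. The affine function $g=f^{\pi_{c'}}_x-f^{\pi_c}_x$ thus satisfies $|g|\leq C_0\eta_h$ on the unit ball of the $T$-coordinates, and is $C_0\eta_h$-Lipschitz in those coordinates. Since $g(c')\leq0$ and $f^{\pi_c}_x(c)=0$,
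\[
f^{\pi_{c'}}_x(c)=g(c)\leq C_0\eta_h\rho=\frac{\eta_h}{4d+4}.
\]
The call $\textsc{Cut}(x)$ was made when $(T,c')$ was recorded. Hence some policy $\pi'$ has $f^{\pi'}_x\leq2\eta_{h-1}=\eta_h/(4d+4)$ on all of the current set $K$. By (G1), $K$ contains $u'=c-(w^*-c)/d$, and $c=(w^*+du')/(d+1)$. Lemma~\ref{Lem:Reflection} gives
\[
f^{\pi_{c'}}_x(w^*)\leq f^{\pi'}_x(w^*)+df^{\pi'}_x(u')+(d+1)f^{\pi_{c'}}_x(c)\leq\eta_h/2.
\]
This holds for every $x$ in the certificate, so $F^{\pi_{c'}}_h(w^*)\leq\eta_h$ by Lemma~\ref{Lem:Certificate}. The induction is complete, and the loss after phase $D$ is at most $\eta_D=\eps$. The two counts below also show that every phase ends.

\emph{Search steps.} Consider a search step with witnesses $x$ and $w$. Let $K'$ be the set after the cut, and put $y^\pm=c\pm(w-c)/(2d^2)$. If both points were in $K'$, Lemma~\ref{Lem:Reflection} with $q=1$ and $u=c$ would give $f^{\pi_c}_x(y^+)\leq4\eta_{h-1}\leq\eta_h$, contrary to the choice of $x$ and $w$. So one of them, say $y$, is outside $K'$, and some closed halfspace that contains $y$ misses $K'$.

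By convexity and (G1), both points $c\pm(w-c)/d$ lie in $K$. Hence $y=(1-\frac1{2d})c+\frac1{2d}z$ for some $z\in K$. The body $(1-\frac1{2d})K+\frac1{2d}z$ is contained in $K$, has centroid $y$, and has measure $(1-\frac1{2d})^d\mu(K)\geq\mu(K)/2$. By (G4),
\[
\mu(K')\leq\Big(1-\frac1{2e}\Big)\mu(K)\leq e^{-1/5}\mu(K).
\]
On the other hand, \eqref{Eq:Ball} shows that $K$ always contains a copy of $B$ shrunk about $w^*$ by the factor $\eta_0/(4D)$. The number of search steps over all phases is therefore at most
\[
5d\ln(4D/\eta_0)\leq5d\ln(1/\eps)+CD.
\]

\emph{Test steps.} In a test step the search condition fails for all $w\in K$, including $w^*$. So $F^{\pi_c}_h\leq\eta_h$ at both $c$ and $c+(w^*-c)/(2d^2)$, and both points lie in $T$. In $T$-coordinates, $T$ has diameter at most $2d$. It follows that $\|w^*-c\|_T\leq4d^3$, and so $w^*\in T^+$. Test steps thus involve at most $\nu(w^*)\leq CD/\delta$ pairs $(h,T)$.

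For each such pair, the recorded centroids are $\rho$-separated points of $T$, so there are at most $(1+2d/\rho)^d\leq C$ of them. Each test step makes at most $C_1v^{-(d-1)/2}\leq C(D/\delta)^{(d-1)/2}$ queries. In total, test steps make at most $C(D/\delta)^{(d+1)/2}$ queries. \qed

\subsection{Proof of Theorem~\ref{Thm:Discounted}}\label{Proof:Discounted}

By Lemma~\ref{Lem:Certificate}, $\mu(G)\geq1-\delta$. Fix $w^*\in G$. We show by induction that $F^{\pi_{\hw}}(w^*)\leq\eta_j$ after phase $j$. Initially $\hw=0$, and the loss is at most $2H\leq\eta_0$. Consider phase $j\geq1$.

\emph{Step 1: one candidate represents the target.} By induction, $w^*\in G\cap T$. All points of $G\cap T$ are $v$-deep in $T$, and $F^{\pi_{\hw}}\leq b$ on $T$, so Lemma~\ref{Lem:Stability} applies to any two of them. Since $b/\tau\leq CH$, a packing bound gives $|Z|\leq(CH/v)^d$, and hence $\Lambda\leq C\ln(2H/v)$.

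By maximality of $Z$, some $z^*\in Z$ has $\|z^*-w^*\|_T\leq v\tau/(2b)$. Lemma~\ref{Lem:Stability}, with $t\leq\tau/(2b)\leq1$, gives
\[
\Delta_{z^*}\leq2\Delta_{w^*}+\tau\qquad\text{and}\qquad\Delta_{w^*}\leq2\Delta_{z^*}+\tau
\]
at all state-action pairs. By the first inequality, no answer refutes $z^*$. By the second and \eqref{Eq:Difference},
\begin{equation}\label{Eq:Transfer}
F^\pi(w^*)\leq2F^\pi(z^*)+\theta/4\qquad\text{for every policy }\pi.
\end{equation}

\emph{Step 2: each listed policy is good for most of the weight.} Let $\pi$ be a policy appended to the list, and let $\omega$ be the normalized weights just before the doubling. We claim that
\begin{equation}\label{Eq:Dichotomy}
\omega\{z:F^\pi(z)>\theta\}\leq\frac1{4(d+2)}.
\end{equation}

We first bound the range of $F^\pi$ on $Z$. Since $\beta<1$, for each $x$ there is a candidate $z'$ with $\Delta_{z'}(x,\pi(x))\leq\tau$. For any $z\in Z$, Lemma~\ref{Lem:Stability} with $t\leq2d/v$ then gives $\Delta_z(x,\pi(x))\leq C\theta/v$. The Lipschitz bound on gaps also gives $\Delta_z(x,\pi(x))\leq\tau+4H\leq5H$. By \eqref{Eq:Difference},
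\[
F^\pi(z)\leq\min\{CH\theta/v,\ \eta_0\}.
\]
The set in \eqref{Eq:Dichotomy} is therefore covered by at most $C\ln(2H/v)$ of the sets
\[
Z_i=\{z\in Z:\eta_i<F^\pi(z)\leq2\eta_i\},\qquad1\leq i\leq j+s.
\]

Fix $i$ and $z\in Z_i$. Since $z\in G$, Lemma~\ref{Lem:Certificate} gives a state $x\in\X(\pi,\eta_i,v)$ with $f^\pi_x(z)>\eta_i/2$. Run $\pi$ from $x$, and let $\sigma$ be the first time at which $(X_t,\pi(X_t))$ refutes $z$, with $\gamma^\sigma=0$ if there is none. By \eqref{Eq:Difference} and the strong Markov property,
\[
\eta_i/2<f^\pi_x(z)\leq H\tau+\EE[\gamma^\sigma]F^\pi(z)\leq\eta_i/4+2\eta_i\EE[\gamma^\sigma].
\]
Thus $\EE[\gamma^\sigma]>1/8$. It follows that every $z\in Z_i$ satisfies
\[
\frac18\leq\sum_{x\in\X(\pi,\eta_i,v)}\EE_\pi\Big[\sum_{t\geq0}\gamma^t\,\mathbf{1}\{(X_t,\pi(X_t))\text{ refutes }z\}\Bigm|X_0=x\Big].
\]
Neither the certificate nor the law of the trajectory depends on $z$. Multiply by $\omega(z)$, sum over $Z_i$, and use $p(y,\pi(y))<\beta$ for all states $y$. This gives
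\[
\omega(Z_i)\leq8C_1v^{-(d-1)/2}H\beta=\frac{8C_1}{C_2\ln(2H/v)}.
\]
Summing over $i$ proves \eqref{Eq:Dichotomy}, provided $C_2$ is large enough.

\emph{Step 3: counting queries.} A query multiplies the total weight by at most $1-\beta$. By \eqref{Eq:Dichotomy}, a list entry multiplies it by at most $1+\frac1{4(d+2)}$. After $n$ queries and at most $4(d+2)\Lambda$ entries, the total weight is at most $|Z|e^{\Lambda-\beta n}\leq e^{2\Lambda-\beta n}$. The weight of $z^*$ is $2^k$, where $k$ counts the entries with $F^\pi(z^*)>\theta$. Hence
\[
n\leq2\Lambda/\beta\qquad\text{and}\qquad k\leq2\Lambda/\ln2<4\Lambda.
\]
So the loop ends, and $z^*\in Y$.

\emph{Step 4: the new estimate.} Let $c$ be the centroid of $\conv Y$. By (G1), $u'=c-(z^*-c)/d$ lies in $\conv Y$. By Carath\'eodory's theorem, it is a convex combination of at most $d+1$ points of $Y$. Together with $z^*$, this makes at most $d+2$ points, and at each of them fewer than $4\Lambda$ entries have loss above $\theta$. The list has $4(d+2)\Lambda$ entries, so some entry $\pi$ has $F^\pi\leq\theta$ at all of these points. By convexity, $F^\pi(u')\leq\theta$ as well.

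Lemma~\ref{Lem:Reflection}, with $q=d$ and $u=c$, gives $F^{\pi_c}(z^*)\leq(d+1)\theta$. By \eqref{Eq:Transfer},
\[
F^{\pi_c}(w^*)\leq2(d+1)\theta+\theta/4\leq2^s\theta=\eta_j.
\]
This completes the induction, and $\eta_J\leq\eps$. Each of the $J$ phases makes at most $2\Lambda/\beta\leq CHv^{-(d-1)/2}\ln^2(2H/v)$ queries, and $1/v\leq CJ/\delta$. \qed

\subsection{Proofs of Corollaries~\ref{Cor:Rates} and~\ref{Cor:Classification}}\label{Proof:Corollaries}

For Corollary~\ref{Cor:Rates}, run the relevant algorithm for $r=1,2,\ldots$ with $\eps_r=\exp(-2^r)$ and $\delta_r=(r+1)^{-2}$, padding each run to its budget $N_r$. At any time, output the result of the last completed run. Since $\sum_r\delta_r<\infty$, the Borel--Cantelli lemma shows that, for almost every $w^*$, all but finitely many runs succeed.

If run $r$ is the last one completed after $n$ queries, then $n<N_1+\cdots+N_{r+1}$. In the episodic case this sum is at most $(20d+o(1))2^r$. In the discounted case it is $O(2^{r(d+1)/2}r^{d+1})$, with a constant that depends on $d$ and $H$. Solving for $2^r=\ln(1/\eps_r)$ gives the two rates.

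For Corollary~\ref{Cor:Classification}, normalize the pool vectors. Take them as the states of an MDP of depth one, with $r_0=0$ and $\phi(x,a)=e_a\otimes x$. For $a\neq a'$, the slab $\{w\in B:|\ip{w_a-w_{a'}}{x}|\leq\eps\}$ has measure at most $C\eps$, and there are at most $md^2$ such slabs. For a suitable $\eps=\delta/(Cm)$, their union has measure at most $\delta/2$. Outside this union every wrong label has gap greater than $\eps$, so a policy with loss at most $\eps$ labels the whole pool correctly. Apply Theorem~\ref{Thm:Episodic} with $D=1$, this $\eps$, and $\delta/2$. \qed

\subsection{Proof of Proposition~\ref{Prop:Threshold}}\label{Proof:Threshold}

If $w_i-w_i'>7\eps$, some state $(i,t)$ has $w'_i+3\eps<t<w_i-3\eps$. A policy with loss at most $\eps$ at both $w$ and $w'$ would have to take each of the two actions there with probability above $2/3$. Hence any policy succeeds only within a cube of side $7\eps$, which has measure at most $C\eps^d$.

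Fix the learner's random seed. With $n$ queries it has at most $2^n$ possible outputs. If the queries are fixed in advance, it has at most $(n+1)^d$. Averaging over the seed, the success probability is at most $C2^n\eps^d$ in the first case and $C(n+1)^d\eps^d$ in the second. \qed

\subsection{Proof of Theorem~\ref{Thm:Lower}}\label{Proof:Lower}

We first establish three properties of $\mathcal{O}(D,v)$, for any $D$ and $v$ allowed in Section~\ref{Subsec:Onion}. All optimal values are non-negative, since the agent can always continue. Also, every $w\in B$ has some $u\in U$ with $\ip{u}{w}\geq\|w\|-v^2/2$.

\emph{(a) Outside a small cap, stopping is a mistake.} Let
\[
\Gamma_{j,u}=\{w\in B:\|w\|<\rho_j+2v,\ \ip{u}{w}>\rho_j-v\}.
\]
We claim that, for $w\in B\setminus\Gamma_{j,u}$, the gap of \textsf{Stop} at $(j,u)$ is at least $\lambda^jv$. If $\ip{u}{w}\leq\rho_j-v$, stopping pays at most $-\lambda^jv$, and the claim follows. Otherwise $\|w\|\geq\rho_j+2v=\rho_{j-1}+v$, which forces $j\geq2$. Some $u'\in U$ then has $V_w(j-1,u')\geq\lambda^{j-1}v/2$. So continuing is worth at least $\gamma\lambda^{j-1}v/(2|U|)=2\lambda^j$, while stopping pays at most $\lambda^j$. This proves the claim.

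On $\Gamma_{j,u}$, the coordinate $\ip{u}{w}$ lies in an interval of length $3v$. The component of $w$ orthogonal to $u$ has squared norm at most $(\rho_j+2v)^2-\max\{\rho_j-v,0\}^2\leq9v$. Therefore
\begin{equation}\label{Eq:Cap}
\mu(\Gamma_{j,u})\leq Cv^{(d+1)/2}.
\end{equation}

\emph{(b) Most rewards in the shells require stopping somewhere.} Let $Y$ be the set of $w$ with $\rho_j+2v^2\leq\|w\|\leq\rho_{j-1}$ for some $1\leq j\leq D$. From each shell $\rho_j\leq\|w\|\leq\rho_{j-1}$, this omits the innermost fraction $2v$ of the radii, and hence at most a fraction $2v$ of the volume. So
\begin{equation}\label{Eq:Shells}
\mu(Y)\geq(1-2v)\big(1-(1-Dv)^d\big)\geq(1-2v)Dv.
\end{equation}
Let $w\in Y$, with index $j$. No stopping reward in layers $1,\ldots,j-1$ is positive, so continuing from layer $j$ is worth zero. Some $u$ has $\ip{u}{w}-\rho_j\geq v^2$, and at $(j,u)$ the gap of \textsf{Continue} is at least $\lambda^jv^2$.

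\emph{(c) Within $Y$, each policy succeeds only in one cap.} Put $\eps_0=\lambda^Dv^2/3$. The regret of any policy from a state is at least the expected gap of its first action. Suppose that, started at some $(j,u)$, the policy stops at once with probability at least $1/2$. By (a), its loss exceeds $\eps_0$ outside $\Gamma_{j,u}$. If there is no such state, then by (b) its loss exceeds $\eps_0$ on all of $Y$.

Since $v\leq1/4$, we have $\lambda\geq\gamma v^{d+1}/(4\cdot3^d)\geq(\gamma v)^{2d+2}$, and so
\begin{equation}\label{Eq:Eps}
\eps_0\geq(\gamma v)^{(2d+5)D}.
\end{equation}

Now let $v=4\delta/D$, so that $\eps\leq\eps_0$ and $\mu(Y)\geq2\delta$. Fix the learner's seed, and simulate it with the answer \textsf{Continue} to every query. It queries at most $n$ states and outputs some policy. By (a), if $w^*$ is outside the caps of these states, the real run coincides with the simulation. By (c), the targets in $Y$ for which the learner succeeds lie in a union of at most $n+1$ caps. Averaging over the seed and using \eqref{Eq:Cap}, the failure probability is at least $2\delta-C(n+1)v^{(d+1)/2}$. For this to be at most $\delta$ we need $n+1\geq\delta v^{-(d+1)/2}/C$, which is the stated bound. \qed

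\subsection{Proof of Theorem~\ref{Thm:Single}}\label{Proof:Single}

Take the disjoint union of the domains $\mathcal{O}_r=\mathcal{O}(D_r,1/D_r)$, $r\geq1$, with depths chosen recursively. Let $M_r$ be the number of maps from the states of $\mathcal{O}_1,\ldots,\mathcal{O}_{r-1}$ to the two actions, with $M_1=1$. Choose increasing integers $D_r$ with $\ln D_r\geq2^rM_r$, and set
\[
n_r=\big\lfloor D_r^{(d+1)/2}/\ln D_r\big\rfloor,\qquad\eps_r=(\gamma/D_r)^{(2d+5)D_r}.
\]

Fix $r$ and the learner's seed. For each of the $M_r$ maps, simulate $n_r$ queries, answering according to the map in $\mathcal{O}_1,\ldots,\mathcal{O}_{r-1}$ and with \textsf{Continue} elsewhere. Consider the simulation whose map agrees with the expert's answers for $w^*$. By property (a) of Appendix~\ref{Proof:Lower}, the real run coincides with it unless $w^*$ lies in the cap of a state that it queries in $\mathcal{O}_r,\mathcal{O}_{r+1},\ldots$ By \eqref{Eq:Cap}, each such cap has measure at most $CD_r^{-(d+1)/2}$.

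Apply property (c), \eqref{Eq:Shells} and \eqref{Eq:Eps} to $\mathcal{O}_r$, and average over the seed. The probability that the loss after $n_r$ queries is at most $\eps_r$ is bounded by
\[
\frac2{D_r}+CM_r(n_r+1)D_r^{-(d+1)/2}\leq C2^{-r}.
\]
By the Borel--Cantelli lemma, almost surely this happens for only finitely many $r$. Finally, $\ln(1/\eps_r)=O(D_r\ln D_r)=O(n_r^{2/(d+1)}\ln^2n_r)$, with constants that depend on $d$ and $\gamma$. \qed

\end{document}
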